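# A One-Step Convergence Proof for Iterative Molecular Graph Similarity

Claude

*Autonomous unpublished manuscript*

The molecular similarity measure of Rupp, Proschak, and Schneider is computed by an iteration that repeatedly assigns the neighbors of one atom to those of another. Their main theorem states that, for a weight $0<\alpha<1$ and vertex and edge kernels with values in $[0,1]$, the iteration converges from every non-negative starting vector to its unique fixed point. We give a short, self-contained proof, valid for all real starting vectors. It compares the upper limit of one sequence of iterates with the lower limit of another, and a single update step shows that the gap cannot be positive. Convergence, existence, and uniqueness follow together, without a fixed point theorem, Cauchy sequences, or an iterated estimate. We also recover the original bound on the number of iterations.

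## 1. INTRODUCTION

Two molecules can be compared by scoring pairs of their atoms and then choosing an assignment of maximal total score.[1] Rupp, Proschak, and Schneider[2] defined the scores recursively: the score of two atoms combines the similarity of their labels with the best assignment of their neighbors. This is a nonlinear system of equations. For it to define a similarity measure that can be computed by iteration, it must have exactly one solution, and the iteration must converge to it. This is Theorem 1 of their article.

Their proof builds an auxiliary matrix from two maximizing assignments, derives a contraction estimate by a case distinction, and invokes Banach's fixed point theorem. The first part is known to be avoidable. The recursion is an instance of value iteration in discounted dynamic programming, where short derivations of the contraction estimate go back to Shapley[3] and Blackwell.[4] The limit, however, is then still constructed inside Banach's theorem.

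We shorten the complete argument, including that construction. The technique of comparing upper and lower limits before convergence is known is borrowed from Barles and Perthame[5] and Barles and Souganidis,[6] who used it for nonlinear partial differential equations. Our contribution is its reduction, for the present theorem, to one inequality for one real number. [We have not found the theorem proved this way in the literature, but an argument this elementary may be folklore in dynamic programming.]

Section 2 contains the definitions, the earlier arguments, and the proof. We compare the proofs in section 3 and conclude in section 4.

## 2. METHOD

**2.1. The Update Equation.** Let $G=(V,E)$ and $G'=(V',E')$ be finite labeled graphs with nonempty vertex sets. Write $n(v)$ for the set of neighbors of a vertex $v$ and $|v|$ for its degree. As in ref 2, fix $0<\alpha<1$, a vertex kernel $k_v$, and an edge kernel $k_e$, both with values in $[0,1]$. The scores are updated by

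$$X^{(n+1)}_{v,v'}=(1-\alpha)\,k_v(v,v')+\alpha\max_{\pi}\sum_{(u,u')\in\pi}\frac{k_e(\{v,u\},\{v',u'\})}{\max\{|v|,|v'|\}}\,X^{(n)}_{u,u'} \tag{1}$$

where $\pi\subseteq n(v)\times n(v')$ ranges over the matchings with $\min\{|v|,|v'|\}$ pairs. [If either vertex is isolated, the sum is empty and equals zero.]

Regard the scores and the values of $k_v$ as vectors $x^{(n)}$ and $k_v$ with $N=|V||V'|$ entries. A choice of one matching for each pair $(v,v')$ turns the sums in eq 1 into a product $Px^{(n)}$ with an $N\times N$ matrix $P$. Equation 1 thus reads

$$x^{(n+1)}=f(x^{(n)}),\qquad f(x)=(1-\alpha)k_v+\alpha\max_P Px \tag{2}$$

with the maximum taken entrywise over finitely many matrices. Since the rows are chosen independently, one matrix attains all these maxima, and eq 2 is eq 5 of ref 2.

Row $(v,v')$ of $P$ has at most $\min\{|v|,|v'|\}$ nonzero entries, each positive and at most $1/\max\{|v|,|v'|\}$. Hence

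$$\text{every } P \text{ has non-negative entries and row sums at most } 1. \tag{3}$$

Nothing else about the graphs is needed. We call any sequence satisfying eq 2 a *run*. Inequalities and limits of vectors are entrywise, and $x+t$ denotes $x$ with the number $t$ added to every entry.

**2.2. Earlier Convergence Proofs.** The standard proofs start from a one-step estimate: an update shrinks the largest difference between two vectors by the factor $\alpha$. They continue in one of two ways.

*A Contraction Principle Is Applied.* The estimate is written as $\|f(x)-f(y)\|_\infty\le\alpha\|x-y\|_\infty$, and Banach's theorem is used. The shortest proof of that theorem known to us is due to Palais.[7] It first bounds $\|x-y\|$ in terms of $\|x-f(x)\|$ and $\|y-f(y)\|$, then iterates the contraction estimate to show that a run is a Cauchy sequence. Boyd and Wong[8] use Cantor's intersection theorem instead, and Németh[9] uses monotone convergence with respect to the Lorentz cone.

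*A Solution Is Constructed First.* One obtains a solution as the limit of a specially chosen monotone run, a standard method in dynamic programming.[10] Nikolić[11] uses such a run for a related, undiscounted neighbor matching recursion. Alternatively, one minimizes $\|x-f(x)\|_\infty$ over an invariant compact set, as in the usual proof of Edelstein's theorem.[12] In both cases, a second stage iterates the one-step estimate to show that all runs approach this solution.

**2.3. Convergence and Uniqueness.** The following proof applies the one-step estimate once and needs no solution in advance. We use the estimate in the one-sided form of eq 4, which combines Blackwell's monotonicity and discounting conditions.[4]

**Theorem 1.** *Let $0<\alpha<1$ and $k_v\in[0,1]^N$, and let $P$ range over a finite nonempty set of matrices satisfying eq 3. Then $x=f(x)$ has exactly one solution $x^*\in\mathbb{R}^N$, and the iteration in eq 2 converges to $x^*$ from every $x^{(0)}\in\mathbb{R}^N$.*

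*Proof.* Every run is bounded: if $c\ge1$ and the entries of $x$ lie in $[-c,c]$, then so do those of $k_v$, of each $Px$, and hence of $f(x)$. Also, for $t\ge0$, eq 3 gives

$$x\le y+t\;\Longrightarrow\; Px\le Py+t\ \text{ for all } P\;\Longrightarrow\; f(x)\le f(y)+\alpha t. \tag{4}$$

Take any two runs, possibly equal, and set

$$d=\max_{1\le i\le N}\Big(\limsup_{n\to\infty} x^{(n)}_i-\liminf_{n\to\infty} y^{(n)}_i\Big).$$

Suppose $d>0$, and choose $t$ with $\alpha t<d<t$. For all sufficiently large $m$ and $n$ we have $x^{(m)}\le y^{(n)}+t$, and so $x^{(m+1)}\le y^{(n+1)}+\alpha t$ by eq 4. Taking the upper limit in $m$ and the lower limit in $n$ gives $d\le\alpha t$, a contradiction.

Thus $\limsup x^{(n)}\le\liminf y^{(n)}$ for any two runs. Taking them equal shows that each run converges, and exchanging them shows that all have the same limit $x^*$. As a maximum of finitely many affine maps, $f$ is continuous, so $x^*=f(x^*)$. Every solution is a constant run and therefore equals $x^*$. ∎

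Since $f$ maps $[0,1]^N$ into itself, the run starting at $0$ shows that $x^*\in[0,1]^N$. Restricting to $x^{(0)}\ge0$ gives Theorem 1 of ref 2.

**2.4. Number of Iterations.** The proof above needed no rate of convergence. For completeness, we derive the standard error estimates, which contain the iteration bound of ref 2.

**Lemma 1.** *Under the assumptions of Theorem 1, let $e_k=\|x^{(k)}-x^*\|_\infty$ and $\delta=\|x^{(0)}-x^{(1)}\|_\infty$. Then, for all $k\ge0$,*

$$e_k\le\alpha^k e_0\le\frac{\alpha^k\delta}{1-\alpha}.$$

*Proof.* We have $x^{(k)}\le x^*+e_k$ and $x^*\le x^{(k)}+e_k$. Applying eq 4 to both gives $e_{k+1}\le\alpha e_k$, and hence the first inequality. The second follows from $e_0\le\delta+e_1\le\delta+\alpha e_0$. ∎

If $\delta=0$, the starting vector is the solution. Otherwise, a given precision $\epsilon>0$ holds for every integer $k\ge0$ with $k\ge\log_\alpha((1-\alpha)\epsilon/\delta)$, which is Lemma 1 of ref 2. For $x^{(0)}\in[0,1]^N$ we have $e_0\le1$, so $k\ge\log_\alpha\epsilon$ also suffices.

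## 3. COMPARISON

**3.1. Steps Removed.** Table 1 lists what each proof requires when written out in full. The row-by-row auxiliary matrix and case distinction of ref 2 are already absent from the dynamic programming proofs, so we claim no credit for removing them. Our saving lies in what follows the one-step estimate.

**Table 1.** Steps Required beyond the One-Step Estimate and the Continuity of $f$

| proof | further steps | estimate iterated |
|---|---|---|
| Banach's theorem with its usual proof | geometric decay of successive differences; geometric series; Cauchy criterion; separate uniqueness argument | yes |
| Banach's theorem with Palais's proof | auxiliary inequality, which also gives uniqueness; geometric decay of successive differences; Cauchy criterion | yes |
| monotone run | invariant cube; monotonicity and convergence of a special run; comparison of all runs with its limit | yes |
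| compactness | invariant cube; existence of a minimizer of the residual; vanishing of the minimum; comparison of all runs with the minimizer | yes |
| section 2.3 | invariant cube; the gap $d$ is not positive | no |

The argument is also shorter than the scheme from which it is borrowed.[5,6] That scheme would show that the upper limit $u$ satisfies $u\le f(u)$, that the lower limit $l$ satisfies $l\ge f(l)$, and then that these two inequalities force $u\le l$. Applying eq 4 directly to late iterates, with independent indices $m$ and $n$, merges these three stages into one.

**3.2. Scope.** The comparison concerns complete proofs. If Banach's theorem is granted at no cost, the dynamic programming proof also takes only a few lines. The proof in section 2.3 takes a few lines with nothing left to cite beyond the basic properties of upper and lower limits of bounded real sequences. This is where the completeness of $\mathbb{R}$ enters.

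The finiteness of $N$ is used to choose "sufficiently large" simultaneously for all entries. The argument as written therefore does not replace Banach's theorem in infinite dimensions, but it covers every case of the theorem in ref 2.

## 4. CONCLUSIONS

For $0<\alpha<1$ and kernels with values in $[0,1]$, we have proved that the molecular similarity iteration of Rupp, Proschak, and Schneider converges from every real starting vector to its unique fixed point. The proof rests on two observations: runs are bounded, and one update would shrink any positive gap between their upper and lower limits. As these limits do not change when a run is advanced by one step, no such gap exists.

## REFERENCES AND NOTES

(1) Fröhlich, H.; Wegner, J.; Sieker, F.; Zell, A. Optimal assignment kernels for attributed molecular graphs. Proceedings of the 22nd International Conference on Machine Learning (ICML 2005), Bonn, Germany, 2005; pp 225–232.

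(2) Rupp, M.; Proschak, E.; Schneider, G. Kernel approach to molecular similarity based on iterative graph similarity. *J. Chem. Inf. Model.* **2007**, *47*, 2280–2286.

(3) Shapley, L. S. Stochastic games. *Proc. Natl. Acad. Sci. U.S.A.* **1953**, *39*, 1095–1100.

(4) Blackwell, D. Discounted dynamic programming. *Ann. Math. Stat.* **1965**, *36*, 226–235.

(5) Barles, G.; Perthame, B. Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modél. Math. Anal. Numér.* **1987**, *21*, 557–579.

(6) Barles, G.; Souganidis, P. E. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **1991**, *4*, 271–283.

(7) Palais, R. S. A simple proof of the Banach contraction principle. *J. Fixed Point Theory Appl.* **2007**, *2*, 221–223.

(8) Boyd, D. W.; Wong, J. S. W. Another proof of the contraction mapping principle. *Can. Math. Bull.* **1968**, *11*, 605–606.

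(9) Németh, S. Z. The Banach fixed point principle viewed as a monotone convergence with respect to the Lorentz cone. arXiv:1403.4028, 2014.

(10) Bertsekas, D. P. *Abstract Dynamic Programming*, 3rd ed.; Athena Scientific: Belmont, MA, 2022.

(11) Nikolić, M. Measuring similarity of graphs and their nodes by neighbor matching. arXiv:1009.5290, 2010.

(12) Edelstein, M. On fixed and periodic points under contractive mappings. *J. London Math. Soc.* **1962**, *37*, 74–79.
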